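# The Price of Conditional Independence in the Marginal Problem for Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent system of marginal natural conditional functions (NCFs) with values at most $L$ always has a joint NCF with values at most $L$. We ask, for finite state spaces, how large the values must be if the joint NCF is also to factorize, that is, to be a sum of functions of the prescribed sets of attributes. For the cliques of a graph this is a requirement of conditional independence. We show that $m$ consistent marginals always have a factorizing joint NCF with values at most
$$L+(m-1)+(m-1)^3+\dots+(m-1)^{2L-1}.$$
This number is exactly the worst case for every class of $m$ incomparable sets in which no member separates the others, for instance for every cycle. For an arbitrary fixed class of $m$ incomparable sets, the worst case is $mL$ if the running intersection property holds. Otherwise it has order $(w-1)^{2L}$, where $w\ge3$ is the degree of cyclicity of the class.

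KEYWORDS: *natural conditional function, marginal problem, conditional independence, factorization, running intersection property, degree of cyclicity*

## 1. INTRODUCTION

Natural conditional functions (NCFs), also known as ranking functions, describe an epistemic state by grading disbelief with natural numbers [15]. Studený [16] examined two topics in this framework: conditional independence (CI) and the marginal problem. He observed that a consistent system of marginal NCFs is solved by its pointwise maximum. He also proved that pairwise agreement of the marginals guarantees consistency precisely for the classes of attribute sets with the running intersection property. The latter theorem was extended to positive semirings by Atserias and Kolaitis [1], and CI over semirings was studied by Hannula [9].

The maximum formula makes the marginal problem for NCFs look much easier than the probabilistic one, where iterative proportional fitting is used [3]. The probabilistic procedure, however, delivers more. Applied to the marginals of a strictly positive measure, it leads from the uniform measure to a solution which factorizes, and which therefore satisfies the CI-statements of the corresponding undirected graph. The maximum formula does not do this even for two disjoint sets of attributes. Thus it is natural to ask whether the formula can be improved to respect CI, and at what cost.

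Some related facts are known. Taking orders of magnitude in a probabilistic solution gives a factorizing solution with rational values, but this argument provides neither natural values nor a bound on them. Such orders of magnitude were studied by Boniface, Devriendt, and Hoşten [2], who also experimented with a min-plus form of iterative scaling. Exponentially large parameters occur in two neighbouring problems. Komo and Beierle [10] found them in additive ranking models of sets of conditionals, and Franks and Reichenbach [4] found them in the scaling of three-dimensional arrays to one-dimensional marginals. We know of no earlier bound of either kind for NCFs with prescribed marginals beyond the case of the running intersection property.

In this article the cost is determined. The second section collects definitions and treats the running intersection property. In the third section we show that any $m$ consistent marginals with ranks at most $L$ have a factorizing solution with ranks at most
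$$H_m(L)=L+\sum_{t=1}^{L}(m-1)^{2t-1},$$
whatever the finite state spaces are. We also show that iterated Spohn conditionalization stops after finitely many steps exactly when the marginals are consistent.

The fourth section contains the main result. The bound $H_m(L)$ cannot be lowered even by one for any *prime* class, that is, a class of incomparable sets in which no member separates the others. For a fixed class, the number of states in the examples is polynomial in $L$. We deduce the rate of growth for every class, as well as lower bounds for iterated conditionalization and for maximum entropy. The underlying construction is carried out in the fifth section.

## 2. BASIC CONCEPTS AND FACTS

Throughout, $N$ is a nonempty finite set of attributes, and each $a\in N$ has a finite set $\mathbf X_a$ of at least two states. We write $\mathbf X_S=\prod_{a\in S}\mathbf X_a$, and $x_S$ denotes the restriction of $x$ to $S$. The letter $L$ denotes a positive integer.

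**DEFINITION 1** (NCF, height, independence) *An NCF over $S\subset N$ is a function $\kappa:\mathbf X_S\to\{0,1,2,\dots\}$ with minimum $0$. Its values are called ranks, and the largest of them is its height. Its marginal on $T\subset S$ is $\kappa^T(z)=\min\{\kappa(x);\ x_T=z\}$, with $\kappa^\emptyset=0$. For disjoint $A,B,C\subset S$ we write $A\perp B\,|\,C\,(\kappa)$ iff*
$$\kappa^{A\cup B\cup C}+\kappa^C=\kappa^{A\cup C}+\kappa^{B\cup C}.$$

This statement holds iff $\kappa^{A\cup B\cup C}$ is the sum of a function of $x_{A\cup C}$ and a function of $x_{B\cup C}$. See [16, Lemma 1], whose proof also covers real summands.

By a *class* we mean a nonempty collection $\mathcal Z$ of nonempty, pairwise incomparable sets of attributes. Nothing is lost by incomparability, since a marginal determines the marginals on smaller sets. When a class is given we take $N=\bigcup\mathcal Z$.

**DEFINITION 2** (Solution, factorization) *A system on $\mathcal Z$ is a family $\{\kappa_Z;\ Z\in\mathcal Z\}$, where $\kappa_Z$ is an NCF over $Z$. Its height is the largest height of a member. A solution is an NCF $\kappa$ over $N$ with $\kappa^Z=\kappa_Z$ for all $Z\in\mathcal Z$, and a system having a solution is consistent.*

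*A real function on $\mathbf X_N$ factorizes iff it has the form $\sum_{Z\in\mathcal Z}f_Z(x_Z)$ with real functions $f_Z$. We denote by $h_{\mathcal Z}(L)$ the least $h\le\infty$ such that, for all choices of state spaces, every consistent system on $\mathcal Z$ of height at most $L$ has a factorizing solution of height at most $h$.*

Theorem 1 will show that such an $h$ exists and is finite.

Given a system, we call each set $c=\{x\in\mathbf X_N;\ x_Z=z\}$, where $Z\in\mathcal Z$ and $z\in\mathbf X_Z$, a *cell* of rank $r(c)=\kappa_Z(z)$. The *level* $\ell(x)$ of a state is the largest rank of a cell containing it. By [16, Proposition 3], a system is consistent iff $\ell$ is a solution, that is, iff
$$\text{every cell } c \text{ contains a state of level } r(c). \tag{1}$$
Hence height $L$ always suffices when factorization is not required.

A class has the *running intersection property* iff it can be ordered as $Z_1,\dots,Z_m$ so that, for each $j\ge2$, the set $Z_j\cap(Z_1\cup\dots\cup Z_{j-1})$ lies in some $Z_i$ with $i<j$. By [16, Theorem 2], this holds iff, for all state spaces, every system whose members agree on pairwise intersections is consistent.

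**LEMMA 1** *Let $\mathcal Z$ be the class of maximal cliques of a graph on $N$. An NCF $\kappa$ over $N$ factorizes iff $\{a\}\perp\{b\}\,|\,N\setminus\{a,b\}\,(\kappa)$ for all distinct nonadjacent $a,b$.*

*Proof* Each of these statements says that $\kappa$ is the sum of a function not depending on $x_a$ and a function not depending on $x_b$. It is therefore equivalent to the same statement for the strictly positive measure proportional to $2^{-\kappa}$. By the Hammersley–Clifford theorem [11, Theorem 3.9], such a measure satisfies all these statements iff it is a product of functions of the cliques. ∎

**LEMMA 2** *Let NCFs $\kappa_1$ over $S_1$ and $\kappa_2$ over $S_2$ have the same marginal $\mu$ on $S_1\cap S_2$. Then $\kappa_1+\kappa_2-\mu$ is an NCF over $S_1\cup S_2$ with marginals $\kappa_1$ and $\kappa_2$. Its height is at most the sum of their heights.*

*Proof* The minimum of $\kappa_2-\mu$ over the attributes in $S_2\setminus S_1$ is identically zero, and symmetrically for $\kappa_1-\mu$. The bound follows from $\mu\ge0$. ∎

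The next statement is the usual calculation for decomposable models. We include it for comparison.

**PROPOSITION 1** *If a class $\mathcal Z$ of $m$ sets has the running intersection property, then each consistent system on it has exactly one factorizing solution, and $h_{\mathcal Z}(L)=mL$.*

*Proof* We use induction on $m$, the case $m=1$ being trivial. Put $V=Z_1\cup\dots\cup Z_{m-1}$ and $T=Z_m\cap V$. Lemma 2 yields existence and the bound $mL$.

A factorizing solution $\kappa$ satisfies $Z_m\setminus V\perp V\setminus Z_m\,|\,T\,(\kappa)$, so $\kappa=\kappa^V+\kappa_{Z_m}-(\kappa_{Z_m})^T$. Minimization over $Z_m\setminus V$ turns the summand $f_{Z_m}$ into a function of $x_T$, and $T$ lies in an earlier set. Thus $\kappa^V$ factorizes with respect to $Z_1,\dots,Z_{m-1}$, and uniqueness follows.

Finally take $\mathbf X_a=\{0,1\}$, and let $\kappa_Z$ equal $L$ at $(1,\dots,1)$ and $0$ elsewhere. Setting the attributes outside $Z$ to $0$ shows that $\sum_{Z'}\kappa_{Z'}$ has marginal $\kappa_Z$ on $Z$. This sum is therefore the factorizing solution, and its height is $mL$. ∎

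**DEFINITION 3** (Prime class, block) *A member $Z$ splits a class $\mathcal Z$ iff $\mathcal Z\setminus\{Z\}$ can be partitioned into nonempty classes $\mathcal A_1,\mathcal A_2$ such that $A_1\cap A_2\subset Z$ for all $A_1\in\mathcal A_1$, $A_2\in\mathcal A_2$. The parts of this splitting are $\mathcal A_1\cup\{Z\}$ and $\mathcal A_2\cup\{Z\}$. A class is prime iff no member splits it.*

*Split $\mathcal Z$, then its parts, and so on, until only prime classes remain. These are called blocks. The largest number of sets in a block is denoted by $w(\mathcal Z)$.*

For connected classes this is the hinge decomposition of database theory, where $w(\mathcal Z)$ is called the *degree of cyclicity* [7]. The reader may fix the splittings arbitrarily, as the proofs work for every choice.

**EXAMPLE 1** (Prime classes) A class is prime iff, for each member $Z$, the sets $A\setminus Z$ with $A\in\mathcal Z\setminus\{Z\}$ have a connected intersection graph. Hence the following classes are prime:

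1. the edges of a cycle of length at least three;
2. all $k$-element subsets of an $n$-element set, where $2\le k<n$;
3. the maximal cliques of a complete multipartite graph $K_{3,\dots,3}$ with at least two parts.

## 3. EXISTENCE OF FACTORIZING SOLUTIONS

We build a solution by treating the cells in order of increasing rank. This order of work is familiar from ranking constructions in default reasoning [5, 6].

For $m\ge2$ put $q=m-1$, $a_0=b_0=0$, and
$$a_t=t+qb_{t-1},\qquad b_t=qa_t-t\qquad(t\ge1). \tag{2}$$
Since $b_t=(q-1)t+q^2b_{t-1}$, both sequences are nonnegative and nondecreasing. Moreover $a_{t+1}=q^2a_t+t+1-qt$, and induction gives
$$ma_t=t+q+q^3+\dots+q^{2t-1}=H_m(t). \tag{3}$$

**THEOREM 1** *Every consistent system of $m$ NCFs of height at most $L$ has a factorizing solution of height at most $H_m(L)$.*

*Proof* We may suppose $m\ge2$. We assign an integer weight $f(c)$ to each cell and let $\kappa(x)$ be the sum of the weights of the $m$ cells containing $x$. For $t=0,1,\dots,L$ in turn, we choose the weights of the cells of rank $t$ so that:

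- (a) $\kappa(x)\ge t$ for every state $x$ of level $t$;
- (b) every cell of rank $t$ contains a state $x$ of level $t$ with $\kappa(x)=t$;
- (c) $-b_t\le f(c)\le a_t$ for every cell $c$ of rank $t$.

These conditions involve only cells of rank at most $t$, so later choices do not disturb them. For $t=0$ take zero weights.

For $t\ge1$, first give every cell of rank $t$ the weight $a_t$. A state of level $t$ lies in at least one such cell, so it has $\kappa(x)\ge a_t-qb_{t-1}=t$. Now visit the cells of rank $t$ one after another, and lower the weight of the visited cell $c$ by the current value of
$$\min\{\kappa(x)-t;\ x\in c,\ \ell(x)=t\}.$$
The set is nonempty by (1). This operation preserves (a) and produces a state as in (b) for $c$. That state keeps the value $t$, because weights only decrease and (a) is preserved. At the end all weights chosen so far are at most $a_t$. Hence (b) gives $f(c)\ge t-qa_t=-b_t$, which proves (c).

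By (a) we have $\kappa\ge\ell$, and then (b) shows that the minimum of $\kappa$ on each cell is the rank of that cell. Thus $\kappa$ is a solution. By (c) and (3) its height is at most $ma_L=H_m(L)$. ∎

A factorizing solution can also be reached by the counterpart of iterative proportional fitting. A *fitting step* for $Z$ replaces an NCF $\mu$ over $N$ by $\mu-\mu^Z+\kappa_Z$. This is Spohn's conditionalization of $\mu$ by $\kappa_Z$ [15]. It shifts the ranks within each cell $c$ belonging to $Z$ by a constant, so that their minimum becomes $r(c)$.

**PROPOSITION 2** *Start from any NCF over $N$ and perform fitting steps, using each $Z\in\mathcal Z$ infinitely often. The resulting sequence is eventually constant iff the system is consistent. Its final value is then a solution, which factorizes if the initial NCF does.*

*Proof* A final value is unchanged by every fitting step, so it is a solution. Fitting steps clearly preserve factorization.

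Conversely, let the system be consistent. We show by induction on $t$ that cells of rank $t$ undergo only finitely many nonzero shifts. Wait until the cells of smaller rank have stopped moving. A state of level at least $t$ has $\mu(x)\ge t$ after the next fitting of one of its cells of rank at least $t$. The inequality persists, since every later step either leaves $\mu(x)$ unchanged or fits another such cell.

From some time on, therefore, all shifts of cells of rank $t$ are nonpositive, and $\mu(x)$ is nonincreasing at each state of level $t$. By (1), each nonzero shift of a cell of rank $t$ lowers one of these finitely many natural numbers. So there are only finitely many such shifts. ∎

## 4. THE LOWER BOUND

We begin with the class of all $(m-1)$-element subsets of an $m$-element set. Its cells are the *lines* of a cube $Y^m$: a line in direction $i$ is obtained by fixing every coordinate except the $i$th.

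**PROPOSITION 3** *Let $m\ge3$ and $L\ge1$. There exist a finite set $Y$, of size polynomial in $L$ for fixed $m$, and ranks $r(c)\in\{0,\dots,L\}$ for the lines $c$ of $Y^m$, with the following properties.*

- (a) *Some line has rank $0$. Every line $c$ contains a point lying on no line of rank greater than $r(c)$.*
- (b) *Let $0\le\delta<1/2$, and let $\varphi=\sum_if_i$, where the real function $f_i$ on $Y^m$ does not depend on the $i$th coordinate. Suppose that $\varphi\ge r(c)-\delta$ everywhere on each line $c$, and that $\varphi\le r(c)+\delta$ somewhere on each line $c$ with $r(c)<L$. Then $\max\varphi\ge(1-3m\delta)H_m(L)$.*

The proof is postponed to the fifth section. We now show that this cube can be embedded in every prime class with the same number of sets. Call a real function on $\mathbf X_N$ a *$\delta$-solution* of a system iff its minimum on each cell differs from the rank of the cell by at most $\delta$.

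**LEMMA 3** *Let $w=w(\mathcal Z)\ge3$. For each $L$ there is a consistent system on $\mathcal Z$ of height at most $L$ such that, for $0\le\delta<1/2$, every factorizing $\delta$-solution has maximum at least $(1-3w\delta)H_w(L)$. For fixed $\mathcal Z$, the state spaces have size polynomial in $L$.*

*Proof* Let $\{Z_1,\dots,Z_w\}$ be a block, and let $S$ be its union. For each $Z\in\mathcal Z$, the set $Z\cap S$ lies in some $Z_i$. Indeed, the corresponding fact holds for a part of a single splitting, and it is inherited under repeated splitting.

Take $Y$ and $r$ from Proposition 3 with $m=w$. For $y\in Y^w$ put
$$e(y)_a=(y_j;\ a\notin Z_j)\quad\text{for }a\in S,$$
and let $e(y)_a$ be a constant for $a\notin S$. Let $\mathbf X_a$ consist of the possible values of $e(y)_a$ and one spare state. By incomparability, $e(y)_{Z_i}$ records every coordinate of $y$ except $y_i$. In particular $e$ is injective.

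Give the state $e(y)$ the largest rank of a line through $y$, and give all other states of $\mathbf X_N$ the rank $L$. By Proposition 3(a) this is an NCF. Our system consists of its marginals. Each line $c$ in direction $i$ is the preimage under $e$ of a cell $\hat c$ belonging to $Z_i$, and $\hat c$ has rank $r(c)$, again by Proposition 3(a). Cells that miss the image of $e$ have rank $L$.

We claim that every state $x$ of level less than $L$ lies in the image of $e$. All cells of $x$ meet the image. Hence $x$ uses no spare state, and $x_{Z_i}=e(y^i)_{Z_i}$ for some $y^1,\dots,y^w\in Y^w$. Fix $j$. If $Z_i\cap Z_{i'}$ contains an attribute outside $Z_j$, then the state of that attribute shows that $y^i_j=y^{i'}_j$. Since $Z_j$ does not split the block, the values $y^i_j$ with $i\ne j$ all coincide. Calling the common value $y_j$, we obtain $x=e(y)$.

Now let $\kappa$ be a factorizing $\delta$-solution, and put $\varphi=\kappa\circ e$. If $Z\cap S\subset Z_i$, then $f_Z(e(y)_Z)$ does not depend on $y_i$. So $\varphi$ has the form required in Proposition 3(b), and clearly $\varphi\ge r(c)-\delta$ on each line $c$.

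If $r(c)<L$, choose $x\in\hat c$ with $\kappa(x)\le r(c)+\delta$. Then $\ell(x)\le r(c)+2\delta<L$, so $x=e(y)$ for some $y\in c$. Thus Proposition 3(b) applies. ∎

The main results follow.

**THEOREM 2** *For every prime class $\mathcal Z$ of $m$ sets and every $L\ge1$,*
$$h_{\mathcal Z}(L)=L+(m-1)+(m-1)^3+\dots+(m-1)^{2L-1}.$$

*Proof* For $m\le2$ this is Proposition 1. For $m\ge3$ combine Theorem 1 with Lemma 3, taking $\delta=0$. ∎

Since Lemma 3 concerns real functions, admitting fractional ranks would not improve the bound.

**THEOREM 3** *Let $\mathcal Z$ be a class of $m$ sets, and put $w=w(\mathcal Z)$. If $\mathcal Z$ has the running intersection property, then $h_{\mathcal Z}(L)=mL$. Otherwise $w\ge3$ and*
$$H_w(L)\le h_{\mathcal Z}(L)\le(m-1)H_w(L),$$
*so that $h_{\mathcal Z}(L)$ has order $(w-1)^{2L}$ for fixed $\mathcal Z$.*

*Proof* The first assertion is Proposition 1.

When $Z$ splits a class, the unions of the two parts intersect exactly in $Z$. By Lemma 2, solutions on the parts combine into a solution on the whole class. Factorization is preserved, and the heights at most add.

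If $w\le2$, a pairwise agreeing system is consistent on each block by Lemma 2, and hence it is consistent on $\mathcal Z$. The running intersection property then follows from [16, Theorem 2]. So $w\ge3$ when that property fails, and Lemma 3 gives the lower bound.

Every block has at least two members, and the numbers $\operatorname{card}\mathcal B-1$ sum to $m-1$ over the blocks $\mathcal B$. Thus there are at most $m-1$ blocks. Applying Theorem 1 to each of them gives the upper bound. ∎

**EXAMPLE 2** (Two CI-statements) Prescribe consistent marginals of height at most $L$ on $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. By Lemma 1 and Theorem 2, there is always a solution satisfying
$$\{1\}\perp\{3\}\,|\,\{2,4\}\quad\text{and}\quad\{2\}\perp\{4\}\,|\,\{1,3\},$$
and the height needed in the worst case is exactly $L+3(9^L-1)/8$. For $L=1,\dots,5$ this gives $4,\ 32,\ 276,\ 2464,\ 22148$.

**EXAMPLE 3** (A given number of attributes) A class on $n\ge3$ attributes has at most $M=\binom{n}{\lceil n/2\rceil}$ members [14], and Example 1 contains a prime class of this size. Hence the worst case over all classes on $n$ attributes is exactly $H_M(L)$. A graph on $3k$ vertices has at most $3^k$ maximal cliques [12]. So for $k\ge2$ the worst case over all such graphs is exactly $H_{3^k}(L)$.

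**COROLLARY 1** *Let $\mathcal Z$ lack the running intersection property, and put $w=w(\mathcal Z)$. For each $L$ there is a consistent system of height at most $L$, with state spaces of size polynomial in $L$, on which at least $H_w(L)/L$ fitting steps are needed to reach a solution from the zero NCF. This holds for every order of the steps.*

*Proof* Use the system of Lemma 3. All iterates factorize, and a fitting step raises the height by at most $L$. ∎

**COROLLARY 2** *For such a class and each $L$, there are strictly positive measures $P_\varepsilon$, $0<\varepsilon<1$, on a fixed space $\mathbf X_N$ with the following property. All values of $P_\varepsilon$ are at least a positive constant times $\varepsilon^L$, while the measure $Q_\varepsilon$ of maximum entropy with the same marginals on $\mathcal Z$ has least value $O(\varepsilon^{H_w(L)})$ as $\varepsilon\to0$.*

*Proof* Take the system of Lemma 3, and let $P_\varepsilon$ be proportional to $\varepsilon^{\ell}$. Since $P_\varepsilon$ is strictly positive, $Q_\varepsilon$ is strictly positive and its logarithm factorizes [3]. The probability of a cell $c$ is within a constant factor of $\varepsilon^{r(c)}$. It is also within a constant factor of the largest value of $Q_\varepsilon$ on $c$. Hence $\log_\varepsilon Q_\varepsilon$ is a $\delta$-solution with $\delta=C/\ln(1/\varepsilon)$ for a constant $C$. As $\varepsilon^{-\delta}=e^C$, Lemma 3 gives the claim. ∎

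## 5. APPENDIX: PROOF OF PROPOSITION 3

Fix $m\ge3$, and put $q=m-1$ and $K=2L-1$. Our aim is to force, on average, every step of the recurrence (2). The rank of a line will depend on a number attached to it, and the numbers of the $m$ lines through any point will sum to zero. For $m=3$ this is the device of Ruzsa and Szemerédi [13], who controlled the triangles of a graph by a linear equation. We first describe the numbers as linear forms.

**A graph.** Let $Q=\{1,\dots,q\}$, and call the elements of $\mathbb Z_m$ *colours*. The bipartite graph $B$ has left vertices $(i,\beta)\in\mathbb Z_m\times Q$ and right vertices $[\gamma,\alpha]\in Q\times Q$. The left vertices with a given $\beta$ form the *branch* $\beta$. For each $\gamma\in Q$, an edge of colour $i+\gamma$ joins $(i,\beta)$ to
$$[\gamma,\beta]\ \text{ if } i\ne0,\qquad [\gamma,\beta+\gamma]\ \text{ if } i=0,$$
where the second entry is taken modulo $q$. Thus $(i,\beta)$ has one edge of each colour other than $i$, and each right vertex has one edge of every colour.

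The graph $B$ remains connected after the deletion of fewer than $q$ edges. Indeed, it consists of $q$ copies of $K_{q,q}$ and the $q$ vertices $(0,\beta)$, each having one edge into every copy. After the deletion each copy is still connected, each vertex $(0,\beta)$ keeps an edge, and one of these vertices keeps all its edges.

Attach a variable $g(e)$ to each edge, subject to the condition that the variables at each right vertex sum to zero. The variables of nonzero colour may be taken as free parameters.

**Symbols.** Each *symbol* has a stage and a colour. Each symbol of nonnegative stage also has $q$ *children*, one of every other colour.

- The symbols of stage $-1$ are the edges of $B$, with their colours.
- For $0\le k<K$, the symbols of stage $k$ are the triples $(k,i,\beta)$, of colour $i$. The children of $(0,i,\beta)$ are the edges at $(i,\beta)$. For $k\ge1$, the children of $(k,i,\beta)$ are $(k-1,j,\beta)$, $j\ne i$.
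- The symbols of stage $K$ are the pairs $(K,i)$, of colour $i$. The children of $(K,i)$ are $(K-1,i+\beta,\beta)$, $\beta\in Q$.

The *rank* of a symbol of stage $k$ is $\lceil k/2\rceil$. The *value* of an edge $e$ is $g(e)$, and the value of any other symbol is minus the sum of the values of its children. Values are integer linear forms in the free parameters. Note that
$$\text{all symbols of a given stage below } K \text{ occur equally often as children.} \tag{4}$$

A *transversal* is a set of $m$ symbols, one of each colour. It is *null* iff its values sum to the zero form. The edges at a right vertex form a null transversal. So does the *family* of a symbol, which consists of the symbol and its children. By (4) and induction, the values at each stage sum to zero. Hence the $m$ symbols of stage $K$ also form a null transversal.

**LEMMA 4**

- (a) *No symbol has value zero, and symbols of the same colour and different ranks have different values.*
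- (b) *Let $\sigma$ be a symbol of even stage $k$. Its family is the only null transversal that contains $\sigma$ and has no symbol of stage greater than $k$.*

*Proof* Write $d(i,\beta)$ for the value of $(0,i,\beta)$. By induction, the value of $(k,i,\beta)$ is
$$d(i,\beta)+\lambda_k\sum_jd(j,\beta),\qquad \lambda_k=\frac{(-q)^k-1}{m}, \tag{5}$$
since $\lambda_{k+1}=-1-q\lambda_k$. Every sum or difference considered below can thus be written as
$$\sum_u\psi(u)d(u)+\sum_{e\in E}\pm g(e), \tag{6}$$
where $u$ runs through the left vertices and $E$ is the set of edge symbols involved. The coefficient of $g(e)$, for an edge with left end $u$, is $-\psi(u)$ if $e\notin E$ and $-\psi(u)\pm1$ if $e\in E$. The form (6) is zero iff at each right vertex all edges have the same coefficient. Connectedness of $B$ without $E$ now gives:

(∗) *If (6) is zero and $\operatorname{card}E<q$, then $\psi$ is constant and $E=\emptyset$.*

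In (a) at most one edge symbol is involved. By (∗) it suffices to consider symbols of nonnegative stage and to check that $\psi$ is not constant.

For $(k,i,\beta)$, the function $\psi$ is nonconstant on the branch $\beta$ and zero elsewhere. For $(K,i)$, it equals $-\lambda_{K-1}-1$ at the vertices $(i+\beta,\beta)$ and $-\lambda_{K-1}$ at the others, so it is nonconstant on every branch. As there are at least two branches, this settles all cases except the difference of $(k,i,\beta)$ and $(k',i,\beta)$ with $k\ne k'$. There $\psi$ equals $\lambda_k-\lambda_{k'}\ne0$ on the branch $\beta$ and zero elsewhere.

For (b), let $\sigma=(k,i,\beta)$. Take a null transversal as described, and let $E$ be its set of edge symbols. Then $\operatorname{card}E\le q$.

Suppose first that $\operatorname{card}E<q$. By (∗), the transversal has the form $\{(k_j,j,\beta_j);\ j\in\mathbb Z_m\}$, and $\psi$ is constant. By (5), constancy on the branch $\beta$ forces $\beta_j=\beta$ for all $j$. Then $\psi$ vanishes on the other branches, and so $1+\sum_j\lambda_{k_j}=0$. Equivalently,
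$$\sum_j(-q)^{k_j}=0.$$
If $k=0$, all terms equal $1$, which is impossible. If $k\ge2$, the term for $j=i$ is $q^k$, and each of the other $q$ terms is at least $-q^{k-1}$. Hence $k_j=k-1$ for all $j\ne i$, and the transversal is the family of $\sigma$.

Suppose next that $\operatorname{card}E=q$. The transversal is then $E\cup\{\sigma\}$, and $\psi$ is given by (5). Call an edge *critical* if $\psi$ is positive at its left end and its right end has a neighbour at which $\psi=0$. The edge to that neighbour has a nonnegative coefficient, so every critical edge belongs to $E$.

If $k=0$, the $q$ children of $\sigma$ are critical, and we again obtain the family of $\sigma$. If $k\ge2$, then $\psi$ is positive on the branch $\beta$ and zero elsewhere. The $q$ edges from the vertices $(j,\beta)$, $j\ne0$, to $[1,\beta]$ are then critical, and so is the edge from $(0,\beta)$ to $[1,\beta+1]$. This gives $q+1$ edges in $E$, a contradiction. ∎

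**Volumes.** For a prime $p$ let $Y=\mathbb F_p^{\,m-2}$, and number the coordinates of $Y^m$ by the colours $0,\dots,m-1$. For $y\in Y^m$ put $\hat y_j=(1,y_j)\in\mathbb F_p^{\,m-1}$ and
$$v_i(y)=(-1)^i\det(\hat y_j;\ j\ne i).$$
This number depends only on the line through $y$ in direction $i$, and we call it the *volume* of that line. Since $m\ge3$, every element of $\mathbb F_p$ occurs as a volume in each direction.

**LEMMA 5** *At every point, $\sum_iv_i(y)=0$. Conversely, let $z_0,\dots,z_{m-1}\in\mathbb F_p$ have sum zero, and let $z_i\ne0$. Then every line in direction $i$ of volume $z_i$ contains exactly one point with $v_j(y)=z_j$ for all $j$.*

*Proof* Cramer's rule gives $\sum_jv_j(y)\hat y_j=0$. The first coordinate of this identity is the first claim.

On the given line, the fixed vectors $\hat y_j$, $j\ne i$, form a basis. By the same identity, the required equalities hold iff $\hat y_i=-z_i^{-1}\sum_{j\ne i}z_j\hat y_j$. The right-hand side has first coordinate $1$, so it determines exactly one $y_i\in Y$. ∎

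*Proof of Proposition 3* We proceed in three steps.

I. *Choice of the field and the ranks.* List the values of the symbols, the differences from Lemma 4(a), and the sums over all transversals that are not null. For fixed $m$ these are $O(L^m)$ nonzero integer forms, with coefficients of size $2^{O(L)}$. Select a nonzero coefficient from each form. The selected numbers have $O(L^{m+1})$ prime divisors in all. Hence some prime $p$ of size polynomial in $L$ divides none of them and exceeds the number of forms.

Each listed form vanishes on a fraction $1/p$ of the parameter values in $\mathbb F_p$. We can therefore fix the parameters so that none of them vanishes. From now on values are elements of $\mathbb F_p$. Lemma 4(a) remains true, and a transversal has sum zero iff it is null.

Say that a line in direction $i$ *carries* a symbol of colour $i$ iff its volume is the value of that symbol. Give the line the rank of a symbol it carries, and the rank $L$ if it carries none. By Lemma 4(a) this is unambiguous.

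Every symbol belongs to a null transversal with no symbol of greater rank, namely its family or, for an edge, the set of edges at its right end. Lemma 5 therefore gives the point required in Proposition 3(a) on every line that carries a symbol. On the remaining lines any point will do. Lines carrying edges have rank $0$, so (a) is proved.

II. *Forced points.* Let $\varphi$ be as in (b). For a null transversal $\tau$, let $P(\tau)$ be the set of points whose $m$ lines carry the symbols of $\tau$. By Lemma 5, each line carrying a member of $\tau$ contains exactly one point of $P(\tau)$. We claim:
$$\text{if } \tau \text{ is the family of a symbol } \sigma \text{ of stage } 2t, \text{ then } \varphi\le t+\delta \text{ on } P(\tau). \tag{7}$$

Take a line carrying $\sigma$. Its rank is $t<L$, so it contains a point $y$ with $\varphi(y)\le t+\delta$. Every line through $y$ has rank at most $t+2\delta$, and hence at most $t$. Each of these lines thus carries a symbol of stage at most $2t$. Choosing $\sigma$ on the original line, we obtain a transversal, which is null by Lemma 5. By Lemma 4(b) it equals $\tau$. Therefore $y$ is the unique point of $P(\tau)$ on the line. As the line was arbitrary, (7) follows.

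III. *Averaging.* The function $f_i$ is constant on each line in direction $i$. For a symbol $\sigma$ of colour $i$, let $\bar f(\sigma)$ be the mean of $f_i$ over the lines carrying $\sigma$. For every null transversal $\tau$, the mean of $\varphi$ over $P(\tau)$ is then $\sum_{\sigma\in\tau}\bar f(\sigma)$.

Let $s_k$ be the mean of $\bar f$ over the symbols of stage $k$. Since $\varphi\ge-\delta$, averaging over the right vertices of $B$ gives
$$s_{-1}\ge-\delta/m.$$
By (4), averaging over the families of the symbols of stage $k\ge0$ gives the number $s_k+qs_{k-1}$. For $k=2t$ we apply (7). For $k=2t-1$ the points concerned lie on lines of rank $t$, so $\varphi\ge t-\delta$ there. Thus
$$s_{2t}\le t-qs_{2t-1}+\delta\quad(0\le t<L),$$
$$s_{2t-1}\ge t-qs_{2t-2}-\delta\quad(1\le t\le L).$$
For $\delta=0$, comparison with (2) yields $s_{2t}\le-b_t$ and $s_{2t-1}\ge a_t$. Keeping the error terms, we obtain
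$$s_K\ge a_L-\delta\,(1+q+\dots+q^{2L-1}+q^{2L}/m).$$
The bracket is at most $3H_m(L)$, because $1+q+\dots+q^{2L-1}\le2H_m(L)$ and $q^{2L}/m\le q^{2L-1}$.

Finally, the symbols of stage $K$ form a null transversal, and the mean of $\varphi$ over its points is $ms_K$. By (3),
$$\max\varphi\ge ms_K\ge(1-3m\delta)H_m(L).\qquad∎$$

## 6. CONCLUSION

Theorem 1 shows that the solution of the marginal problem given in [16] can be strengthened. Consistent marginals on the cliques of a graph can always be combined with the CI-statements of that graph without leaving the natural numbers. Theorem 2 gives the exact cost of this strengthening for prime classes. It depends only on the number of marginals and on their height.

Theorem 3 adds a quantitative characterization of the running intersection property to the known qualitative one. The required scale of ranks grows linearly when the property holds and exponentially when it fails, and the base of the exponential is determined by the degree of cyclicity. This invariant was introduced for the decomposition of join dependencies [8], and here it measures how far a scale of disbelief must be stretched.

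Two limitations should be noted. For classes that are neither prime nor have the running intersection property, we have determined $h_{\mathcal Z}(L)$ only within a factor $m-1$. Moreover, the state spaces in our examples grow with $L$, and no exponential bound is claimed for fixed state spaces.
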